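# No computable bound on the pruning margin of group orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Group orthogonal matching pursuit (GOMP) approximates an image by transformed copies of a few template structures. To save time, it tests only the copies whose root atom has a correlation with the residual within a factor $\delta$ of the largest one. Fawzi, who introduced the algorithm, left open the problem of finding a usable bound on this margin.

We study the version with prescribed coefficients, for the pixel dictionary of $\mathbb Z^2$ under translations. We ask which margins make it converge on every finite combination of possibly overlapping copies. Each structure is scaled so that its largest coefficient, at the root, equals 1. If some structure has $\ell_1$ norm at most 2, every margin $\delta\ge1$ works. This threshold is sharp. For every $\tau>2$ and pairs of rational structures of $\ell_1$ norm at most $\tau$, it is undecidable whether any margin works, and no computable function bounds the smallest working margin when there is one. Below that margin, GOMP returns the zero image at every iteration on some nonzero combination of copies. We also show that Fawzi's sufficient condition for keeping the best copy is optimal as a function of the $\ell_1$ norm.

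## 1 Introduction

Greedy algorithms build a sparse approximation by repeatedly selecting the element of a dictionary that best matches the residual. When the elements are all the transformed copies of some structures, called *blocks*, this search is expensive. The GOMP algorithm of Fawzi [1] shortens it by first examining a single atom of each block, its *root*. A block is tested only if its root has at least $1/\delta$ times the largest correlation of any atom.

The margin $\delta$ is chosen by the user. Scale each structure so that its root coefficient, which is the largest, equals 1, and call the $\ell_1$ norm of its coefficients its *weight*. By [1, Proposition 5], the margin $(3-2\tau)^{-1}$ keeps the best block if all weights are at most $\tau<3/2$. The thesis regards this bound as overly cautious and lists the lack of a practical one among the drawbacks of GOMP [1, Sections 5.6.3 and 5.8]. There is room to hope for more, since a greedy algorithm can converge without ever selecting the best block.

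In this paper, we determine how far the bound can be improved. We work with pixels as atoms and translations as transformations, on images of unbounded size. The results are as follows.

| Weights at most $\tau$ | Margin that keeps the best block | Margin that gives convergence |
|---|---|---|
| $1\le\tau<3/2$ | $(3-2\tau)^{-1}$ from [1] is optimal | $1$ |
| $3/2\le\tau\le2$ | none in general | $1$ |
| $\tau>2$ | none in general | no computable bound |

The last entry is our main result, and it already holds for two structures. It excludes any general formula for a sufficient margin in terms of coherence, overlaps, diameters or other computable features of the structures. This remains so if the formula has to be correct only when a sufficient margin exists. The obstruction is due to pruning alone, because the unpruned algorithm converges on all the signals considered.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 characterizes the sufficient margins and treats weights up to 2. Section 5 constructs the pairs of structures and proves the main result from three lemmas, whose proofs are in Appendix A. Section 6 concludes.

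## 2 A brief tour of selection rules and hardness results

### 2.1 Weak greedy selection

Searching only part of a dictionary is an idea as old as matching pursuit [2]. Such shortcuts are usually analyzed through the following theorem, whose case $\kappa=1$ goes back to DeVore and Temlyakov [3].

**Theorem 1** (Temlyakov [4]). *Let $s=\sum_kz_k\psi_k$ be a finite combination of elements of a dictionary of unit vectors in a Hilbert space, and let $0<\kappa\le1$. Suppose that each iteration selects an element whose absolute correlation with the residual is at least $\kappa$ times the supremum over the dictionary, and then projects $s$ on all selected elements. Then the residuals satisfy*

$$\|r_l\|_2\le\frac{\|z\|_1}{\sqrt{1+\kappa^2l}}.\tag{1}$$

Sharper rates and recent developments can be found in [5, 6]. This theory takes the quality of the selection as a hypothesis. We study whether root pruning provides it. We know of no result on the margin beyond those of [1].

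### 2.2 Hardness and undecidability

Several problems in sparse recovery are NP-hard, including the selection of overlapping groups [7, 8] and the verification of recovery conditions [9]. These are finite problems that exhaustive search can solve. Our starting point is an undecidable one.

A *tile set* $\mathcal T$ consists of labels $1,\dots,m$ and two sets $H,V$ of ordered pairs of labels. A *tiling* of a subset of $\mathbb Z^2$ is a labeling $\omega$ such that

$$(\omega(i,j),\omega(i+1,j))\in H,\qquad(\omega(i,j),\omega(i,j+1))\in V$$

whenever both points belong to the subset. By compactness, $\mathcal T$ tiles $\mathbb Z^2$ if and only if it tiles every finite square.

**Theorem 2** (Berger [10]). *No algorithm decides whether a given tile set tiles $\mathbb Z^2$.*

Greenfeld and Tao [11] obtained undecidable tilings with two translated tiles, in groups larger than $\mathbb Z^2$, by merging a system of equations into one. The planar case appears in the recent preprint [12]. We borrow the strategy of merging equations. We also use two standard devices: encoding labels by a set with distinct differences, and deriving an uncomputable constant from the size of tileable squares (see, for example, [13]).

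Those constructions do not apply directly to GOMP. Their unknowns take finitely many values, and their constraints hold everywhere. A residual is an arbitrary real function, and the relevant equations are homogeneous and hold only where it is large. Discreteness must therefore be forced by the equations themselves.

## 3 Problem formulation

Signals are real functions in $\ell_2(\mathbb Z^2)$, and the atom $\phi_x$ is the indicator of the pixel $x$. For finitely supported $c$, we write

$$(c\star u)(x)=\sum_hc(h)\,u(x+h).$$

A *structure* is a finitely supported function $c$ with $c(0)=1$ and $|c(h)|\le1$ for all $h$. Its weight is $\|c\|_1$. Its block rooted at $x$ is

$$\psi_{c,x}=\frac1{\|c\|_2}\sum_hc(h)\phi_{x+h},\qquad\text{so that}\qquad\langle r,\psi_{c,x}\rangle=\frac{(c\star r)(x)}{\|c\|_2}.$$

Let $\mathcal G$ be a finite nonempty set of structures. We call a signal *decomposable* if it is a finite linear combination of their blocks. The blocks may overlap, as in the expansions of [1, Section 5.6.2]. Decomposable signals are dense in $\ell_2$, since the Fourier transform of a structure is nonzero almost everywhere.

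GOMP with coefficients [1, Algorithm 3] starts from $r_0=s$. As long as $r_{l-1}\ne0$, iteration $l$ performs three steps.

1. Compute the finite set $\mathcal I_\delta(r_{l-1})$, where $\mathcal I_\delta(r)=\{x:|r(x)|\ge\|r\|_\infty/\delta\}$.
2. Among the blocks rooted in this set, select one maximizing $|\langle r_{l-1},\psi_{c,x}\rangle|$.
3. Take as estimate the orthogonal projection of $s$ on all selected blocks, and let $r_l$ be $s$ minus this estimate.

We put no limit on the number of iterations.

**Definition 1.** A margin $\delta\in[1,\infty)$ is *sufficient* for $\mathcal G$ if $r_l\to0$ for every decomposable signal, however ties are broken.

The problem is to find a sufficient margin from the knowledge of $\mathcal G$.

## 4 Recovery conditions

### 4.1 The exact margin

For nonzero $r\in\ell_2$, let

$$\nu(r)=\max\{|r(x)|:(c\star r)(x)\ne0\text{ for some }c\in\mathcal G\}.$$

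The set is nonempty by density, and the maximum is attained because $r$ tends to zero at infinity. Define

$$\delta^*(\mathcal G)=\sup_{r\ne0}\frac{\|r\|_\infty}{\nu(r)}\in[1,\infty],$$

where the ratio is infinite if $\nu(r)=0$. Thus $\delta^*$ is the best constant in a maximum principle for the equations $c\star r=0$, $c\in\mathcal G$.

**Proposition 1.** *A margin $\delta$ is sufficient if and only if $\delta\ge\delta^*(\mathcal G)$. If $\delta<\delta^*(\mathcal G)$, there is a nonzero decomposable signal $s$ on which every estimate is zero. Moreover, on any input $s'$ close enough to $s$, every estimate has norm at most $\|s'-s\|_2$.*

**Proof.** Let $\delta<\delta^*$. Choose $r$ and $\theta$ with $\nu(r)<\theta<\|r\|_\infty/\delta$. The set $A=\{x:|r(x)|>\theta\}$ is finite, and $r$ is orthogonal to all blocks rooted in $A$. Let $P$ be the projection on their span. There is $\rho>0$ such that every $y$ with $\|y-r\|_2<2\rho$ is nonzero and satisfies $\mathcal I_\delta(y)\subseteq A$.

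Take a decomposable $s_0$ with $\|s_0-r\|_2<\rho$, and put $s=s_0-Ps_0$. Then $s$ is decomposable, $Ps=0$ and $\|s-r\|_2<\rho$. Run GOMP on any $s'$ with $\|s'-s\|_2<\rho$. While all selected roots lie in $A$, the estimate is an orthogonal projection of $s'-s$. The residual is then within $\rho$ of $s$, so the next root also lies in $A$. By induction, every estimate has norm at most $\|s'-s\|_2$. This includes the case $s'=s$.

Now let $\delta\ge\delta^*$. The projections are taken on increasing subspaces, so $r_l$ converges to some $r$ orthogonal to every selected block. Suppose that $r\ne0$. For large $l$, the set $\mathcal I_\delta(r_l)$ lies in the finite set $\mathcal I_{2\delta}(r)$. Only finitely many distinct blocks are therefore selected, and $r_l=r$ for large $l$. The next selected block is orthogonal to $r$ and is the best one rooted in $\mathcal I_\delta(r)$. Hence all blocks rooted there are orthogonal to $r$. This gives $\nu(r)<\|r\|_\infty/\delta$, contradicting $\delta\ge\delta^*$. $\square$

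The last assertion of the proposition shows that the failure persists on an open set of inputs.

### 4.2 Structures of small weight

The classical diagonal dominance argument settles all weights up to 2.

**Proposition 2.** *If some $c\in\mathcal G$ has weight at most 2, then $\delta^*(\mathcal G)=1$. If its weight is less than 2, then (1) holds for every $\delta\ge1$ with $\kappa=(2-\|c\|_1)/(2\tau)$, where $\tau$ is the largest weight in $\mathcal G$.*

**Proof.** Let $r\neq0$. At any maximizer $x$ of $|r|$,

$$|(c\star r)(x)|\ge(2-\|c\|_1)\|r\|_\infty.\tag{2}$$

If $\|c\|_1<2$, this gives $\nu(r)=\|r\|_\infty$. Also $\|c\|_2\le2$, and no block has correlation above $\tau\|r\|_\infty$, so Theorem 1 applies.

If $\|c\|_1=2$, fix $h\ne0$ with $c(h)\ne0$. There are finitely many maximizers, so we may choose $x$ such that $x+h$ is not one. Then (2) is strict, and again $\nu(r)=\|r\|_\infty$. $\square$

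Keeping the best block is a stronger requirement. For that requirement, the bound of [1] cannot be improved.

**Proposition 3.** *Let $1<\tau\le2$, and let $\mathcal G$ consist of the structure $c=\phi_{(0,0)}-(\tau-1)\phi_{(1,0)}$. For every margin with $\delta(3-2\tau)<1$, some decomposable signal $s$ has its unique best block rooted outside $\mathcal I_\delta(s)$.*

**Proof.** Put $\theta=\tau-1$. Choose $\rho$ with $\max(0,1-2\theta)<\rho<1/\delta$, and then $\lambda\in(0,1)$ with $1-\theta\lambda<\rho+\theta$. Let $r(0,0)=\rho$, let $r(p,0)=-\lambda^{p-1}$ for $p\ge1$, and let $r$ vanish elsewhere.

Then $\|r\|_\infty=1$, so the origin is outside $\mathcal I_\delta(r)$. The function $|c\star r|$ equals $\rho+\theta$ at the origin. Elsewhere it is at most $\max(\theta\rho,1-\theta\lambda)<\rho+\theta$. These strict inequalities survive approximation of $r$ by a decomposable signal. $\square$

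### 4.3 Concluding example

For $k\ge3$, consider the structure

$$c=\phi_{(0,0)}-\frac{\phi_{(1,0)}+\phi_{(-1,0)}}{2\cos(\pi/k)},$$

whose weight tends to 2 as $k$ grows. Let $r(p,0)=\sin(\pi p/k)$ for $0<p<k$, and let $r$ vanish elsewhere. Then $c\star r$ vanishes on the support of $r$, so $\delta^*(\{c\})=\infty$.

Above weight 2, some structures therefore admit no sufficient margin. One could still hope to recognize them and to bound the margin for the others. The next section shows that neither is possible for pairs of structures.

## 5 Representation of tilings by two structures

**Theorem 3.** *Fix a rational $\tau>2$. From any tile set $\mathcal T$, one can compute a pair $\mathcal G$ of structures with rational coefficients and weights at most $\tau$, and a rational $C>0$, with the following properties.*

1. *If $\mathcal T$ tiles $\{-n,\dots,n\}^2$, then $\delta^*(\mathcal G)\ge n/C-1$.*
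2. *If $\mathcal T$ does not tile $\mathbb Z^2$, then $\delta^*(\mathcal G)<\infty$. Moreover, there are $\delta_0$ and $\kappa>0$ such that (1) holds for all decomposable signals and all margins $\delta\ge\delta_0$.*

**Corollary 1.** *Fix $\tau>2$, and consider pairs $\mathcal G$ of rational structures of weight at most $\tau$.*

1. *No algorithm decides whether $\mathcal G$ has a sufficient margin.*
2. *No computable integer-valued function $F$, defined on all such pairs, satisfies $\delta^*(\mathcal G)\le F(\mathcal G)$ whenever $\delta^*(\mathcal G)$ is finite.*

**Proof.** We may decrease $\tau$ to a rational number greater than 2. By Theorem 3, $\delta^*(\mathcal G)=\infty$ exactly when $\mathcal T$ tiles the plane. The first claim follows from Theorem 2 and Proposition 1.

Given $F$, compute an integer $n>C(F(\mathcal G)+1)$ with $n\ge1$, and check whether $\mathcal T$ tiles $\{-n,\dots,n\}^2$. If it does not, it does not tile the plane. If it does, then $\delta^*>F(\mathcal G)$, so $\delta^*=\infty$ and $\mathcal T$ tiles the plane. This procedure contradicts Theorem 2. $\square$

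### 5.1 Intuition

Pruning fails on a function whose block correlations vanish at every pixel of its support. We design two structures for which such functions encode tilings.

A tiling is drawn in bands of four rows. The first row of a band, the *rail*, is constant. The second carries a periodic pattern of isolated *ticks*. The third carries one *mark* per period, placed above a tick, and the choice of that tick encodes a label. The fourth row is empty.

The first structure has three atoms. It forces the two rows above a rail to take values in a discrete set. The second structure adds six linear tests with rapidly decreasing multipliers. Once the values are discrete, the tests cannot cancel one another, and each must hold separately.

### 5.2 Description

We may assume that $H$ and $V$ contain no pair $(t,t)$. To arrange this, give each label a black and a white copy, and require adjacent labels to have different colors. The same regions can then be tiled.

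Put

$$\sigma_t=2^{t+1}\quad(1\le t\le m),\qquad N=2^{m+3},\qquad d_{tt'}=\sigma_{t'}-\sigma_t.$$

For $t\ne t'$, the numbers $d_{tt'}$ are distinct nonzero multiples of 4, of absolute value less than $N/4$. Let $\varepsilon$ be the reciprocal of a positive integer, with $\varepsilon\le\min\{1/(4N),(\tau-2)/2\}$. Let $J=\{-3N/2,\dots,-N/2-1\}$. We call $p+J$ the *window* of column $p$. It consists of $N$ consecutive columns.

At a pixel $(p,q)$, in column $p$ and row $q$, define for $t\ne t'$

$$\begin{aligned}
E_{tt'}&=u(p+N+d_{tt'},q)-u(p+d_{tt'},q),\\
W_{tt'}&=u(p-N+d_{tt'},q)-u(p+d_{tt'},q),\\
U_{tt'}&=u(p+d_{tt'},q+4)-u(p+d_{tt'},q).
\end{aligned}$$

We define filters $a,b_1,\dots,b_6$ by their action at $(p,q)$:

$$\begin{aligned}
a\star u&=u(p,q)-u(p-1,q)-\varepsilon u(p,q-1),\\
b_1\star u&=\sum_{h\in J}u(p+h,q+1)-m\varepsilon\,u(p+1,q)+\varepsilon\,(a\star u)(p+2,q),\\
b_2\star u&=u(p-1,q)-u(p+1,q),\\
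b_3\star u&=u(p+1,q+4)-u(p+1,q),\\
b_4\star u&=\sum_{(t,t')\in H}E_{tt'}-\varepsilon\big(u(p,q-1)-u(p+1,q-1)\big),\\
b_5\star u&=\sum_{(t,t')\in H}\big(tE_{tt'}-t'W_{t't}\big),\\
b_6\star u&=\sum_{(t,t')\in H}tE_{tt'}-\sum_{(t,t')\in V}tU_{tt'}.
\end{aligned}$$

Set

$$\Lambda=\|a\|_1+\sum_{i=1}^6\|b_i\|_1,\qquad C_0=\Big(\frac{3\Lambda}{\varepsilon^2}\Big)^5,\qquad\beta=\frac1{2\Lambda C_0},\qquad b=\sum_{i=1}^6\beta^{i-1}b_i.$$

The pair and the constant of Theorem 3 are

$$\mathcal G=\Big\{a,\ a+\frac\varepsilon\Lambda b\Big\},\qquad C=4N\Lambda C_0.$$

Both members of $\mathcal G$ are structures. Indeed, no $b_i$ involves $u(p,q)$, and only $b_2$ involves $u(p-1,q)$, with a positive sign. All remaining coefficients have absolute value at most $2\varepsilon$. Both weights are at most $2+2\varepsilon\le\tau$. The two block correlations vanish at a pixel exactly when $a\star u$ and $b\star u$ do.

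**Definition 2.** The *drawing* $u_\omega$ of a labeling $\omega:\mathbb Z^2\to\{1,\dots,m\}$ takes the following values, for all $p,i,j\in\mathbb Z$ and all labels $t$:

- $1$ at the rail pixels $(p,4j)$;
- $\varepsilon$ at the ticks $(iN+\sigma_t,4j+1)$;
- $\varepsilon^2$ at the marks $(iN+\sigma_{\omega(i,j)},4j+2)$;
- $0$ elsewhere.

We need three properties of this construction. The first says that tilings give solutions.

**Lemma 1.** *If $\omega$ restricts to a tiling of $\{-n,\dots,n\}^2$, then $a\star u_\omega$ and $b\star u_\omega$ vanish at every pixel $x$ in the support of $u_\omega$ with $\|x\|_\infty<n$.*

The second allows errors in the equations to be corrected at a cost that does not depend on the size of the region.

**Lemma 2.** *Let $A$ be a finite subset of the support of a drawing, and let $f,g:A\to[-1,1]$. There is a finitely supported $v$ with $\|v\|_\infty\le2C_0$ such that $a\star v=f$ and $b\star v=g$ on $A$.*

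The third recovers a tiling from an arbitrary real solution.

**Lemma 3.** *Let $u:\mathbb Z^2\to[-1,1]$ satisfy $u(0,0)=1$. If $a\star u$ and $b\star u$ vanish on the support of $u$, then $\mathcal T$ tiles $\mathbb Z^2$.*

### 5.3 Lower bound on $\delta$

We prove part 1 of Theorem 3. We may assume $n>C$. Extend the given tiling to a labeling $\omega$ of the plane, and put

$$\chi(x)=\max(0,1-\|x\|_\infty/n),\qquad w=\chi u_\omega.$$

Let $A$ be the support of $w$. Every offset used by $a$ or $b$ has sup norm at most $2N$. For $x\in A$ and $c\in\{a,b\}$, Lemma 1 therefore gives

$$|(c\star w)(x)|=\Big|\sum_hc(h)\big(\chi(x+h)-\chi(x)\big)u_\omega(x+h)\Big|\le\frac{2N\Lambda}n.$$

By Lemma 2, there is a finitely supported $v$ with $\|v\|_\infty\le C/n$ such that $r=w-v$ satisfies $a\star r=b\star r=0$ on $A$. Outside $A$ we have $r=-v$. Hence $\nu(r)\le C/n$, while $r(0,0)\ge1-C/n$. It follows that $\delta^*\ge n/C-1$. $\square$

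### 5.4 Approximation error when there is no tiling

We prove part 2. We claim that there is $\eta\in(0,1]$ with the following property. Whenever $|u|$ attains a maximum equal to 1, there are a pixel $x$ and a structure $c\in\mathcal G$ with

$$|u(x)|\ge\eta\qquad\text{and}\qquad|(c\star u)(x)|\ge\eta.\tag{3}$$

Otherwise, take a counterexample $u_k$ for each $\eta=1/k$. After a translation and a change of sign, $u_k(0,0)=1$. A pointwise limit of a subsequence satisfies the hypotheses of Lemma 3, so $\mathcal T$ tiles the plane. This is a contradiction.

Applying (3) to $r/\|r\|_\infty$ gives $\delta^*\le\delta_0:=1/\eta$. For $\delta\ge\delta_0$, the selected block has absolute correlation at least $\eta\|r\|_\infty/\tau$ with the residual $r$. No block has correlation above $\tau\|r\|_\infty$. Theorem 1 gives (1) with $\kappa=\eta/\tau^2$. $\square$

### 5.5 Discussion

The theorem concerns margins that do not depend on the image size. Each signal on which GOMP fails has finite support, so the failure also occurs on every sufficiently large finite image. In the other direction, (3) applies to periodic functions. The same $\delta_0$ and $\kappa$ therefore work on all images with periodic boundary that are large enough to contain the structures.

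The result is a worst-case statement. The second structure is large and has carefully chosen coefficients, and the failing signals may involve many overlapping blocks. It is compatible with the good behavior of small margins in the experiments of [1].

## 6 Conclusion and future work

For translated pixel structures with prescribed coefficients, we have located the limits of root pruning. The bound of [1] is optimal, in terms of the weight, for keeping the best block. Convergence needs only the margin 1 up to weight 2. Just above that weight, two structures suffice to make the existence of a sufficient margin undecidable and to rule out every computable bound on it.

We do not know whether the same holds for a single structure or for one-dimensional signals. It would also be interesting to determine the margin needed when the blocks composing the signal are required to be disjoint.

## A Proofs of the lemmas

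We use one fact about windows. Let $Z_i=iN+\{3,\dots,N/4+2\}$. Since $4\le\sigma_t\le N/4$,

$$\text{the window of column }iN+\sigma_t\text{ contains }Z_{i-1}\text{ and meets no other }Z_{i'}.\tag{4}$$

### A.1 Proof of Lemma 1

Write $u=u_\omega$. Ticks and marks lie in columns divisible by 4. At a rail pixel, a tick and a mark, $a\star u$ equals $1-1$, $\varepsilon-\varepsilon$ and $\varepsilon^2-\varepsilon^2$ respectively. Using (4) for the ticks, the terms of $b_1\star u$ are as follows.

| Pixel $(p,q)$ | Window sum in row $q+1$ | $u(p+1,q)$ | $(a\star u)(p+2,q)$ |
|---|---|---|---|
| rail | $m\varepsilon$ | $1$ | $0$ |
| tick | $\varepsilon^2$ | $0$ | $-\varepsilon$ |
| mark | $0$ | $0$ | $0$ |

Thus $b_1\star u=0$ in each case. The tests $b_2$ and $b_3$ equal $1-1$ on a rail and $0-0$ at ticks and marks.

Rails and ticks are invariant under translation by $(N,0)$ and $(0,4)$. At these pixels all $E_{tt'},W_{tt'},U_{tt'}$ vanish, and the row below is constant. So $b_4,b_5,b_6$ vanish there too.

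Finally, consider the mark of index $(i,j)$, and let $t=\omega(i,j)$. If its sup norm is less than $n$, then $|i|,|j|<n$. The subtracted terms in $E,W,U$ are zero, since marks in a row are more than $3N/4$ apart. As the differences $d_{tt'}$ are distinct, the only nonzero members of the three families are

$$E_{t,\omega(i+1,j)}=W_{t,\omega(i-1,j)}=U_{t,\omega(i,j+1)}=\varepsilon^2.$$

The corresponding adjacencies are allowed by $H$ and $V$. Hence $b_4\star u=\varepsilon^2-\varepsilon^2=0$, and $b_5\star u=b_6\star u=t\varepsilon^2-t\varepsilon^2=0$. $\square$

### A.2 Proof of Lemma 2

**Step 1: a triangular system.** We first solve the equations with $b_1$ in place of $b$. Divide them into five classes. To each equation, located at $(p,q)\in A$, assign the correction below. Its *pivot* is the amount by which it changes that equation.

| Class | Equation | Correction | Pivot |
|---|---|---|---|
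| 1 | $a$ on a rail | $\phi_{(p,q-1)}$ | $-\varepsilon$ |
| 2 | $b_1$ on a rail, $p$ odd | $\phi_{(p+1,q)}+\varepsilon^{-1}(\phi_{(p+1,q-1)}-\phi_{(p+2,q-1)})$ | $-m\varepsilon$ |
| 3 | $a$ at a tick | $\phi_{(p,q)}-\phi_{(p-1,q)}$ | $2$ |
| 3 | $b_1$ at a tick | $\phi_{(p+2,q)}-\phi_{(p+1,q)}$ | $(m+2)\varepsilon$ |
| 4 | $b_1$ on a rail, $p$ even | as in class 2 | $-m\varepsilon$ |
| 5 | $a$ or $b_1$ at a mark | as in class 3 | as in class 3 |

We claim that a correction changes no other equation of the same or an earlier class. The two equations at $(p,q)$ involve only a window sum in row $q+1$, the columns $p-1,\dots,p+2$ of row $q$, and the columns $p,p+2$ of row $q-1$.

- *Class 1.* Among the equations of this class, only the one at $(p,q)$ involves $(p,q-1)$.
- *Classes 2 and 4.* The correction $v$ has $a\star v=0$ on all rails. On rails it follows that $(b_1\star v)(p',q')=-m\varepsilon v(p'+1,q')$, which is nonzero only at $(p,q)$. Tick equations involve rails only in even columns and do not involve rows congruent to 3 modulo 4. They are therefore unaffected by class 4.
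- *Class 3.* The correction has sum zero and occupies an odd column and the following even column. The window of an odd column starts at an odd column and ends at an even one, so class 2 is unaffected. Class 1 does not involve this row. Distinct equations of class 3 involve disjoint pairs of pixels in the rows of ticks.
- *Class 5.* Rail equations do not involve the rows of marks. The correction has sum zero and its columns lie in one $Z_i$, so tick equations are unaffected by (4). Distinct equations of class 5 involve disjoint pairs of pixels in the rows of marks.

This proves the claim. Starting from $v=0$, we can thus solve the five classes in order.

**Step 2: size of the solution.** Every correction has sup norm at most $1/\varepsilon$, and every pivot has absolute value at least $\varepsilon$. Each pixel belongs to at most two corrections of a given class. If all current errors are at most $e$, solving the next class adds a function of sup norm at most $2e/\varepsilon^2$. The new errors are at most $(1+2\Lambda/\varepsilon^2)e$.

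We obtain a linear solution map $Q$ whose operator norm, for the sup norms, is at most

$$\frac2{\varepsilon^2}\sum_{k=0}^4\Big(1+\frac{2\Lambda}{\varepsilon^2}\Big)^k\le C_0.$$

**Step 3: passing from $b_1$ to $b$.** Let $Tv=(a\star v,b\star v)|_A$. Since $\|b-b_1\|_1\le\beta\Lambda=1/(2C_0)$, we have $\|TQ-I\|\le1/2$. Therefore $v=Q(TQ)^{-1}(f,g)$ solves the equations and satisfies $\|v\|_\infty\le2C_0$. $\square$

### A.3 Proof of Lemma 3

At any pixel of the support, $b\star u=0$. Since $|u|\le1$, this gives the implication

$$b_j\star u=0\ \text{ for all }j<i\quad\Longrightarrow\quad|b_i\star u|\le\beta\Lambda<\varepsilon^4.\tag{5}$$

For $i=1$ the conclusion holds without any hypothesis. The equation $a\star u=0$ reads

$$u(p-1,q)=u(p,q)-\varepsilon u(p,q-1)\qquad\text{whenever }u(p,q)\ne0.\tag{6}$$

**Step 1: finding a rail.** We first observe that

$$u(p+h,q+1)\ge\tfrac12\ \text{ for all }h\in J\quad\Longrightarrow\quad u(p,q)=0.\tag{7}$$

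Indeed, the hypothesis gives $(b_1\star u)(p,q)\ge N/2-(m+3)\varepsilon>1$, which (5) forbids on the support.

Suppose that $u(p,0)=1$. Repeated use of (6) gives $u(p-k,0)\ge1-k\varepsilon\ge1/2$ for $0\le k\le2N$. Then $u(p,-1)=0$ by (7), and $u(p-1,0)=1$ by (6). Thus $u(p,0)=1$ for all $p\le0$.

The conditions $u\cdot(a\star u)=u\cdot(b\star u)=0$ and $|u|\le1$ are preserved by translations and pointwise limits. Replacing $u$ by a subsequential limit of $u(\cdot-k,\cdot)$ as $k\to\infty$, we may assume that row 0 is identically 1.

**Step 2: each rail produces the next.** Suppose that row $q$ is identically 1. By (7), row $q-1$ is zero.

By (6), the left neighbor of a nonzero entry of row $q+1$ is smaller by $\varepsilon$. Since $u$ is bounded, moving left from such an entry eventually reaches a zero. All entries of row $q+1$ are therefore nonnegative integer multiples of $\varepsilon$.

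On row $q$ we now have

$$b_1\star u=\sum_{h\in J}u(p+h,q+1)-m\varepsilon\in\varepsilon\mathbb Z.$$

By (5), this is zero. So every $N$ consecutive entries of row $q+1$ sum to $m\varepsilon$. In particular, that row is $N$-periodic.

Also $b_2\star u=0$ on row $q$. Applying (5) to $b_3$ shows that every entry of row $q+4$ exceeds $1/2$. Then row $q+3$ is zero by (7), and row $q+4$ is a constant $\alpha$ by (6). On row $q$, we obtain $E_{tt'}=W_{tt'}=0$ and $U_{tt'}=\alpha-1$. Hence

$$0=b\star u=\beta^2(\alpha-1)\Big(1-\beta^3\sum_{(t,t')\in V}t\Big).$$

The sum is at most $\|b_6\|_1\le\Lambda$, so the last factor is positive and $\alpha=1$. By induction, the conclusions of this step hold for $q=0,4,8,\dots$

**Step 3: separating the tests.** Let $q$ be one of these rows. By (6), the left neighbor of a nonzero entry $(p,q+2)$ is smaller by $\varepsilon u(p,q+1)$. These decrements are nonnegative integer multiples of $\varepsilon^2$, and any $N$ consecutive ones sum to $m\varepsilon^2$. Moving left must again reach a zero. So row $q+2$ consists of nonnegative integer multiples of $\varepsilon^2$.

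Since $1/\varepsilon$ is an integer, all entries in rows $-1,0,1,\dots$ lie in $\varepsilon^2\mathbb Z$. So do the coefficients of the $b_i$. Thus $b_i\star u\in\varepsilon^4\mathbb Z$ in every nonnegative row. Applying (5) for $i=1,\dots,6$ in turn shows that all six tests vanish on the support in these rows.

In rows $q+1$ and $q+2$, each run of nonzero entries has a left end. The test $b_2$ at that end shows that the run has length one. By (6), the nonzero entries of row $q+1$ equal $\varepsilon$. We call them ticks, and there are $m$ in each period. The nonzero entries of row $q+2$ lie above ticks and equal $\varepsilon^2$. We call them marks.

At a tick $(p,q+1)$, the test $b_1$ reads

$$\sum_{h\in J}u(p+h,q+2)=\varepsilon^2-\varepsilon u(p+2,q+1).$$

The window of a tick therefore contains at most one mark. It contains exactly one unless $(p+2,q+1)$ is also a tick. Since $m<N/2$, this exception cannot occur at every tick, so marks exist.

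If there is a mark in column $p$, then column $p+N$ has a tick, whose window is $[p-N/2,p+N/2)$. Consequently,

$$\text{distinct marks in a row are at least }N/2\text{ columns apart.}\tag{8}$$

**Step 4: reading a tiling.** Let $P$ be a mark in column $p$. By (8), the subtracted terms in $E,W,U$ vanish at $P$. For the same reason, each of the three families has at most one nonzero member, which then equals $\varepsilon^2$.

The test $b_4$ gives $\sum_HE_{tt'}=\varepsilon^2$. So there is a unique $(t,t')\in H$ for which the same row has a mark in column $p+N+d_{tt'}$. Call this mark $\mathrm{east}(P)$, and put $\ell(P)=t$. At $\mathrm{east}(P)$ we have $W_{t't}=\varepsilon^2$, so the test $b_5$ there gives $\ell(\mathrm{east}(P))=t'$.

The test $b_6$ at $P$ gives a unique label $k$ with $(t,k)\in V$ for which there is a mark four rows higher, in column $p+d_{tk}$. Call it $\mathrm{up}(P)$. Let $k'$ be the label obtained in the same way at $\mathrm{east}(P)$. The horizontal displacement from $\mathrm{up}(P)$ to $\mathrm{up}(\mathrm{east}(P))$ is

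$$N+d_{tt'}+d_{t'k'}-d_{tk}=N+\sigma_{k'}-\sigma_k.$$

The displacement from $\mathrm{up}(P)$ to $\mathrm{east}(\mathrm{up}(P))$ is $N+d_{yy'}$, where $y=\ell(\mathrm{up}(P))$ and $y'\ne y$. The two displacements differ by less than $N/2$, so the two marks coincide by (8). Hence $\sigma_{k'}-\sigma_k=d_{yy'}\ne0$. Nonzero differences are distinct, so $y=k$.

We have shown that east and up commute, that $(\ell(P),\ell(\mathrm{east}(P)))\in H$, and that $(\ell(P),\ell(\mathrm{up}(P)))\in V$. Therefore

$$\omega(i,j)=\ell\big(\mathrm{east}^i\,\mathrm{up}^j(P)\big),\qquad i,j\ge0,$$

is a tiling of a quadrant. By compactness, $\mathcal T$ tiles $\mathbb Z^2$. $\square$
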